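# How the reward-penalty learning algorithm breaks ties in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward-penalty algorithm of Iki, Horiguchi, Yasuda and Kurano is known to concentrate on the set of discount-optimal actions. We ask whether it chooses among them. Call an action noisy if the value of the next state is not deterministic. We prove that at any state whose optimal actions are noisy, the relative frequency of one of them tends to one almost surely. This holds in all finite communicating Markov decision processes (MDPs) if and only if the exploration sequence $b_n$ decays faster than every power of $1/\log n$. For a single tie between two irreducible policies, the exact condition is $\sum\sqrt{b_n}/n<\infty$, and the decision rules themselves never converge. The same results hold for $\varepsilon$-greedy exploration.

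**Key words:** Markov decision processes, reward-penalty type, tied actions, relative frequency, integral test.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [7], extending Kurano [10], control an unknown communicating MDP by combining value iteration on the estimated model with a reward-penalty update. Their Lemma 3.2 shows that the decision rules concentrate on the set of discount-optimal actions, and their Tables 4.3 and 4.4 show rules and relative frequencies settling down. But this set has several elements in symmetric models and wherever the optimal policy changes with a parameter. Does the algorithm then learn one policy, a mixture, or neither?

The closest earlier results concern bandits with tied arms. UCB divides its plays equally, in probability (Kalvit and Zeevi [8]). Under Thompson sampling the proportions have a nondegenerate limit in distribution (Han [4]). In the linear reward-inaction scheme the decision rule itself converges (cf. [11]). Haupt and Narayanan [6] prove that $\varepsilon$-greedy prefers a deterministic arm to symmetric noisy ones with probability tending to one, and they treat several noisy optimal arms without a deterministic one by simulation. Their mechanism, an error walk that slows down when negative, is the "hot stove effect" of [2], and we start from it too.

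In this paper all the competing actions are noisy, convergence is almost sure, the model is a general communicating MDP, and the conditions on exploration are exact. To my knowledge the results are new even for two identical Bernoulli arms.

Let $S$ be a set of $N$ states, with action sets $A(i)$ of size at most $K$. (In [7] these sets coincide.) For a pair $z=(i,a)$, let $r(z)$ be its reward and $q_z=(q_{ij}(a))_j$ its transition law. We assume that $q$ is communicating: any state can be reached from any other by suitable actions. Let $q_*$ be the smallest positive entry of $q$. Fix $\tau\in(0,1)$, put $\beta=1-\tau$, and let $v$ be the fixed point of

$$U\{q\}u(i)=\max_{a\in A(i)}\{r(i,a)+\beta q_{i,a}u\}.$$

A pair $z=(i,a)$ is *optimal* if its gap $g(z)=v(i)-r(z)-\beta q_zv$ is zero. It is *noisy* if $v$ is not constant on the support of $q_z$. When all entries of $q$ are positive, every pair is noisy unless $v$ is constant.

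Let $Z_t=(X_t,\Delta_t)$ be the state and action at stage $t$. Let $N_n(z)$ and $N_n(i)$ count the stages $t<n$ with $Z_t=z$ and $X_t=i$. The *share* of $z=(i,a)$ is

$$\sigma_n(z)=N_n(z)/N_n(i).$$

Let $\tilde q^n$ be the empirical transition law of the first $n$ transitions, with arbitrary fixed rows for unused pairs. The algorithm of [7] computes

$$\tilde v_0=0,\qquad \tilde v_n=U\{\tilde q^n\}\tilde v_{n-1},\tag{1}$$

and selects a maximizer $\tilde a_n(i)$, the *greedy* action, by any nonanticipating rule. Take $1=b_0>b_1>\dots>0$ and a strictly increasing $\phi:[0,1]\to[0,1]$ with $\phi(b_n)=b_{n+1}$. At every stage and for every $i$, set

$$\tilde\pi_n(a|i)=\phi(\tilde\pi_{n-1}(a|i))\qquad(a\ne\tilde a_n(i)),\tag{2}$$

and give the remaining mass to $\tilde a_n(i)$. Then $\Delta_n$ is drawn from $\tilde\pi_n(\cdot|X_n)$. The following condition of [7] is assumed throughout.

**Condition A.** $b_n\to0$, $\sum b_n^N=\infty$, and $\tilde\pi_0$ is positive.

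We use two standard facts (cf. [3]) about adapted indicators $I_t$ with conditional means $p_t$.

* **(L)** Almost surely, $\sum I_t$ and $\sum p_t$ are both finite, or their partial sums are asymptotically equivalent.
* **(E)** For each real $\lambda$, $\exp\sum_{t\le n}\{\lambda I_t-(e^\lambda-1)p_t\}$ is a supermartingale.

**Lemma 1.1.** *There are $c_0>0$ and $m_0$ such that, for $n\ge1$:*

*(P1) $\tilde\pi_n(\tilde a_n(i)|i)\ge c_0$;*

*(P2) $\tilde\pi_n(a|i)\le b_l$ if $l\le n$ and $a$ is greedy at $i$ at no stage in $(n-l,n]$;*

*(P3) $\tilde\pi_n(a|i)\ge c_0b_{n+m_0}$.*

*Proof.* For $x\in(b_{n+1},b_n]$ we have $\phi(x)\le b_{n+1}<x$. Splitting this interval at its midpoint and using strict monotonicity shows that $x-\phi(x)$ is bounded away from zero on it, and hence on $[1/K,1]$. Before an update, some action has probability $x\ge1/K$. Either it is greedy, or the greedy action gains at least $x-\phi(x)$. This gives (P1). Next, (P2) follows from $\phi^l(1)=b_l$, and (P3) from $\tilde\pi_n(a|i)\ge\phi(\tilde\pi_{n-1}(a|i))$. ∎

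We use (2) only through (P1)–(P3). All results therefore also hold for $\varepsilon$-greedy exploration with $\varepsilon_n=b_n$.

**Lemma 1.2** (cf. [7, Lemmas 3.1, 3.2]). *Almost surely:*

*(i) all counts tend to infinity, $\tilde q^n\to q$ and $\tilde v_n\to v$;*

*(ii) greedy actions are eventually optimal, and the shares of nonoptimal pairs tend to zero;*

*(iii) $\sigma_n(z)\ge c_0b_{2n}/2$ for every $z$ and all large $n$.*

*Proof.* After any history of length $n$, a given pair is used within $N$ stages with probability at least $(c_0q_*b_{n+N+m_0})^N$. Now (L), the strong law and the contraction property give (i). Then (ii) follows from (P2) and (L), and (iii) from (P3) and (L). ∎

Section 2 shows that an unlucky stretch of observations holds an action back. Section 3 contains the theorems, and Section 4 the examples.

## 2 Fluctuations of the estimated value function

Attach to the pairs $z$ independent i.i.d. *stacks* $(\xi_{z,m})_{m\ge1}$ with laws $q_z$, so that the $m$-th use of $z$ leads to $\xi_{z,m}$. The algorithm's own randomization is independent of the stacks. Put

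$$W_z(m)=\beta\sum_{l\le m}\{v(\xi_{z,l})-q_zv\},\qquad e_n(z)=\beta(\tilde q^n_z-q_z)v.$$

The $W_z$ are independent centered random walks with bounded steps, and $W_z$ is nondegenerate exactly when $z$ is noisy. If $k=N_n(z)>0$, then $e_n(z)=W_z(k)/k$. With $w_n=\tilde v_n-v$, equation (1) becomes

$$w_n(i)=\max_aQ_n(i,a),\qquad Q_n(z)=-g(z)+e_n(z)+\beta\tilde q^n_zw_{n-1}.\tag{3}$$

Let $\eta_n=\|w_n-w_{n-1}\|_\infty$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

**Lemma 2.1.** *For $0<\epsilon\le1/2$, at most $C\epsilon^{-1}\log(1/\epsilon)$ stages $n$ satisfy $\eta_n>\epsilon$.*

*Proof.* The $\tilde v_n$ are uniformly bounded, and stage $n$ changes only the row $Z_n$ of the estimate. Hence

$$\eta_{n+1}\le\beta\eta_n+C/N_{n+1}(Z_n).\tag{4}$$

Apart from the first $O(\log(1/\epsilon))$ stages, $\eta_n>\epsilon$ therefore requires that one of the preceding $O(\log(1/\epsilon))$ stages used a pair with count $O(1/\epsilon)$. There are only $O(1/\epsilon)$ such uses. ∎

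Put

$$c_1=(c_0q_*)^{N+1},\qquad \delta=\min\Big\{\Big(\frac{q_*}{2K}\Big)^N,\ \frac{c_1}{10NK(N+1)}\Big\}.$$

For an integer $D\ge1$, put $M=(D+2N+3)/\tau$ and $H=2M+1+D/\tau$. Let $z=(i,a)$ be optimal, and let $\rho(m)=\rho_z(m)$ be the first $n$ with $N_n(z)=m$. A power of two $L$ is a *$D$-barrier* for $z$ if

* (a) $|W_y(m)|\le Dm/\sqrt L$ for all pairs $y\ne z$ and all $m\ge\delta L$;
* (b) $W_z(m)\le-Hm/\sqrt L$ for $3L/2\le m\le2L$.

These conditions involve only the stacks. The barrier is *effective* if, in addition,

* (c) $N_{\rho(L)}(i,a')\ge L$ for some optimal $a'\ne a$.

**Lemma 2.2.** *For each $D$, almost surely every sufficiently large effective $D$-barrier $L$ satisfies*

$$N_{\rho(2L)}(i)>\frac{L}{20\,b_l},\qquad l=\lfloor L^{1/5}\rfloor.\tag{5}$$

*Proof.* Given in the Appendix. ∎

The difficulty is that (b) does not prevent $z$ from being greedy, since $z$ may lead to rarely used pairs that are greatly overestimated. The proof shows that playing $z$ at such times soon exhausts those pairs.

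**Lemma 2.3.** *If $z$ is optimal and noisy, there are $D$ and $C$ such that almost surely, for all large $k$, some $2^{k'}$ with $k<k'\le k+C\log k$ is a $D$-barrier for $z$.*

*Proof.* Given in the Appendix. ∎

## 3 Relative frequencies and analysis

**Condition B.** $b_n(\log n)^\kappa\to0$ for every $\kappa>0$.

The function $\phi$ in the experiment of [7] gives $b_n=(n+1)^{-1/N}$, which satisfies Condition B.

**Theorem 3.1.** *Let $z,z'$ be distinct noisy optimal pairs at the same state $i$. Almost surely:*

*(i) $\liminf_n\min\{\sigma_n(z),\sigma_n(z')\}=0$.*

*(ii) Under Condition B, one of the two shares tends to zero. If $b_n=O(n^{-\alpha})$ with $\alpha>0$, one of the two counts is $O(N_n(i)^{6/(6+\alpha)})$.*

*Consequently, if Condition B holds and all optimal actions at $i$ are noisy, there is a random optimal action $f(i)$ with $\sigma_n(i,f(i))\to1$ almost surely.*

*Proof.* Given in the Appendix. ∎

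The state $i$ may be visited with frequency zero, and there is no restriction on ties at other states.

**Corollary 3.1.** *Assume Condition B, that all tied optimal actions are noisy, and that each optimal stationary policy $f$ has a unique invariant law $\mu_f$. Then there is a random optimal stationary policy $f$ such that almost surely*

$$\frac{N_n(i,a)}n\to\mu_f(i)1_{\{a=f(i)\}},\qquad \frac1n\sum_{t<n}r(Z_t)\to\sum_i\mu_f(i)r(i,f(i)).$$

*Proof.* By Theorem 3.1 and Lemma 1.2, every limit point of $(N_n(i)/n)_i$ is invariant under $f$. ∎

Condition B cannot be weakened.

**Theorem 3.2.** *Suppose that $b_n\to0$ and Condition B fails. Then $\sum b_n^N=\infty$ for every $N$. For every $\tau$, there is a communicating MDP whose initial state has two actions, both optimal and noisy, such that almost surely their shares do not converge.*

*Proof.* The model is Example 4.3, and the proof is in the Appendix. ∎

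That model has many interacting ties. With only one, the threshold is different. We say that the MDP has a *simple tie* if exactly one state $i$ has more than one optimal action, there are two such actions $a,a'$, both are noisy, and both optimal stationary policies are irreducible.

**Theorem 3.3.** *For a simple tie, the following hold almost surely.*

*(i) If $\sum_{n\ge1}\sqrt{b_n}/n<\infty$, then $\sigma_n(i,a)$ tends to $0$ or to $1$.*

*(ii) If $\sum_{n\ge1}\sqrt{b_n}/n=\infty$, then $\liminf\sigma_n(i,a)=0$ and $\limsup\sigma_n(i,a)=1$.*

*(iii) In both cases, $\tilde\pi_n(a|i)$ does not converge.*

*Proof.* Given in the Appendix. ∎

For $b_n\asymp(\log n)^{-\kappa}$, a simple tie is thus broken for good exactly when $\kappa>2$. The series is the one in the test of Chung and Erdős [1] for the time a random walk spends above zero.

I do not determine the law of $f$, and the exponent in Theorem 3.1(ii) is not claimed to be sharp.

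## 4 Examples

**Example 4.1 (identical arms).** Let state 1 have two actions with reward 0, and state 2 one action with reward 1. Let all transition probabilities be $1/2$. This is a simple tie. With symmetric initialization and tie-breaking, and with the $\phi$ of [7], each share at state 1 converges almost surely to a fair $\{0,1\}$-valued variable. The losing action nevertheless becomes greedy infinitely often.

In the next two examples we prescribe $v$ and put $r(i,a)=v(i)-\beta q_{i,a}v$, which makes every action optimal. Both use the following *branch*.

| State | Actions and transitions |
|---|---|
| $s$ | two actions: go to $s''$ (direct), or go to $s'$ (delayed) |
| $s'$ | go to $s''$ |
| $s''$ | go to $+$ or $-$, with probability $1/2$ each |

We take $v(\pm)=\pm1/\beta$ and $v(s')=v(s'')=0$, and write $\chi(x)=\max(x,\beta x)$. Let $\hat w$ be the fixed point of the map $w_{n-1}\mapsto w_n$ in (3), and let $\hat Q$ be the corresponding action values. By contraction,

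$$|Q_n(z)-\hat Q(z)|\le\eta_n/\tau.\tag{6}$$

**Example 4.2 (noise is needed).** Take one branch, let $\pm$ lead back to $s$, and put $v(s)=0$. The two actions at $s$ are not noisy. Let $k=N_n(s'')$, and let $x(k)$ be the sum of the first $k$ signs. For large $n$, the number $y=\hat w(s'')$ solves $y=x(k)/k+\beta^3\chi(y)$. So $y$ has the sign of $x(k)$, and $|y|\ge|x(k)|/k$.

The two actions have values $\beta y$ and $\beta^2y$. Also $\eta_n=O(1/k)$, since only one row keeps changing. By (6), the direct action is greedy when $x(k)>C$, and the delayed one when $x(k)<-C$. If $|x(k)|>C+l$, the other action has probability at most $b_l$ by (P2).

Hence the share of the direct action differs by $o(1)$ from the fraction of time that the simple random walk $x$ is positive. For every schedule, it converges in distribution to the arcsine law and has no almost sure limit.

**Example 4.3.** Let $d$ be even. The initial state $o$ has actions $1,2$. Action $a$ leads uniformly to the entrances $s_{a1},\dots,s_{ad}$ of $d$ branches of its own, and $\pm$ lead back to $o$. Put $v(o)=0$ and $v(s_{aj})=(-1)^j/\beta$. The model is communicating, and both actions at $o$ are noisy. Since $\chi$ is convex, each branch biases the estimated value upwards. For large $d$, this bias makes barriers rare.

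## Appendix

Let $\mathcal F_n$ be the history just before $\Delta_n$ is drawn. We use the following observation twice.

**(Z)** Let $F\in\mathcal F_\infty$ and $p>0$. Suppose that $P(F\cap I_k)\to0$, and that $\liminf_kP(E\cap I_k)\ge p(P(E)-\epsilon)$ for every $E\in\bigcup_n\mathcal F_n$. Then $P(F)\le\epsilon$.

This follows by approximating $F$ by such events $E$.

For a centered walk $W$ with bounded steps, Doob's inequality for the reverse martingale $W(m)/m$ gives

$$E\sup_{m\ge n}|W(m)|/m\le C/\sqrt n.\tag{7}$$

### Proof of Lemma 2.2

Put $u=L^{-1/2}$ and $\mathcal I=[\rho(3L/2),\rho(2L))$. This interval contains $L/2$ uses of $z$. Let $h_t$ be the maximum of $w_t$ on the support of $q_z$. Call stage $t$ *hot* if $h_{t-1}\ge Mu$.

*Step 1: if $z$ is greedy at $t\in\mathcal I$, then $h_{t-1}\ge2Mu$.*

Let $f(i)=a'$ as in (c). For $j\ne i$, let $f(j)$ be a most used action at stage $\rho(L)$. For large $L$, these actions are optimal by Lemma 1.2. Let $R$ be the set of states reachable from $i$ under $f$ and $q$, including $i$.

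Since $\tilde q^n\to q$, whenever $q_{jj'}(f(j))>0$ and $j'\ne i$ we have

$$N_{\rho(L)}(j',f(j'))\ge\frac{q_*}{2K}N_{\rho(L)}(j,f(j)).$$

So each pair $(j,f(j))$ with $j\in R$ has count at least $\delta L$, and none of them is $z$. By (a) and (3),

$$\min_Rw_t\ge-Du+\beta\min_Rw_{t-1}\qquad(t>\rho(L)).$$

For $t\in\mathcal I$ we have $t-\rho(L)\ge L/2$, so $w_t(i)\ge-(D/\tau+1)u$ when $L$ is large. If $z$ is greedy, (b) gives $w_t(i)\le-Hu+\beta h_{t-1}$. The claim follows.

*Step 2: at most $L/4$ uses of $z$ in $\mathcal I$ are hot.*

Call stage $t$ *marked* if $N_t(Z_t)=0$, or $e_t(Z_t)>Du$, or $\eta_t>u$. The probability estimates that follow are made without conditioning on (a)–(c).

Suppose that $t$ is hot and $Z_t=z$. With conditional probability at least $c_1$, both of the following happen:

* $\Delta_s$ is greedy for $t<s\le t+N$;
* $X_{s+1}$ maximizes $w_{t-1}$ on the support of $q_{Z_s}$ for $t\le s\le t+N$.

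On this event, $[t,t+N]$ contains a marked stage. Otherwise $\|w_s-w_{t-1}\|_\infty\le(N+1)u$ throughout that interval, and by (3) the numbers $y_s=w_{t-1}(X_s)$ satisfy

$$y_{t+1}\ge Mu,\qquad y_s\le(D+2N+2)u+\beta y_{s+1}\quad(t<s\le t+N).$$

Since $\tau M>D+2N+2$, this forces $y_{t+1}<\dots<y_{t+N+1}$, which is impossible with $N$ states.

List the hot uses of $z$ from stage $\rho(3L/2)$ on. Select every $(N+1)$-th, starting with the first, until $m=\lfloor L/(4N+4)\rfloor$ are selected. Call a selection $t$ a success if $[t,t+N]$ contains a marked stage, and count missing selections as successes. By (E), there are at least $c_1m/2$ successes except with probability $e^{-cL}$. By Borel–Cantelli, this holds for all large $L$.

If $\mathcal I$ had more than $L/4$ hot uses, the $m$ intervals would be disjoint subsets of $\mathcal I$. It would then contain at least $c_1m/2$ marked stages. But (a), (b) and Lemma 2.1 allow at most $NK\delta L+O(\sqrt L\log L)$. This contradicts the choice of $\delta$.

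*Step 3: the remaining uses are slow.*

Let $t\in\mathcal I$ be a stage that is not hot and not among the first $l$ stages of $\mathcal I$. If $\tilde\pi_t(a|i)>b_l$, then by (P2) $z$ was greedy at some $s\in(t-l,t]$. Step 1 gives $h_{s-1}-h_{t-1}\ge u$, so $\eta_{s'}>u/l$ for some $s'\in(t-l,t)$. By Lemma 2.1, there are only $O(l^2\sqrt L\log L)=o(L)$ such $t$.

Thus at least $L/5$ uses of $z$ before $\rho(2L)$ occur at stages with $\tilde\pi_t(a|i)\le b_l$. By (E), the probability that this many occur during the first $\lfloor L/(20b_l)\rfloor$ visits to $i$ is at most $e^{-cL}$. Borel–Cantelli gives (5). ∎

### Proof of Lemma 2.3

Put

$$Y_k=2^{k/2}\max_y\sup_{m\ge\delta2^k}\frac{|W_y(m)|}m,\qquad G_j=2^{-j/2}\max_y\max_{2^j\le m\le2^{j+1}}|W_y(m)-W_y(2^j)|.$$

The $G_j$ are independent, with uniformly sub-Gaussian tails by Hoeffding's maximal inequality. Summing over dyadic blocks gives $Y_k\le C+C\sum_j2^{-|j-k|/2}G_j$.

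For an interval $I$ of integers, it follows that $\sum_{k\in I}Y_k\le C|I|+\sum_ja_jG_j$, where $0\le a_j\le a_*$ and $\sum_j a_j\le a_*|I|$ for a constant $a_*$. Jensen's inequality gives $Ee^{a_jG_j}\le(Ee^{a_*G_j})^{a_j/a_*}$, so

$$E\exp\sum_{k\in I}Y_k\le e^{C|I|}.$$

Hence, for $D$ large, at least half of the $k\in I$ have $Y_k\le D$, except with probability $e^{-|I|}$.

For $L=2^k$ and any $D$, define

$$\Gamma_k=\{\text{(a) holds and }W_z(L)\le D\sqrt L\}\supset\{Y_k\le D\},$$
$$J_k=\{W_z(m)-W_z(L)\le-(2H+D)\sqrt L\text{ for }3L/2\le m\le2L\}.$$

On $\Gamma_k\cap J_k$, $L$ is a $D$-barrier. Let $\mathcal G_k$ be generated by the first $2^k$ entries of the stack of $z$, all other stacks, and the algorithm's randomization. Then $\Gamma_k\in\mathcal G_k$, while $J_k\in\mathcal G_{k+1}$ is independent of $\mathcal G_k$. By Donsker's theorem, $P(J_k)\ge p=p(D)>0$ for large $k$.

So the probability that no $k\in I$ gives a barrier is at most $e^{-|I|}+(1-p)^{|I|/2}$. Take $I=(k,k+C\log k]$ with $C$ large, and apply Borel–Cantelli. ∎

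### Proof of Theorem 3.1

Fix $D$ and keep the preceding notation, with primes for $z'$ and a common $p$. Let $O_k=\{\rho_z(2^k)>\rho_{z'}(2^k)\}$. This event belongs to both $\mathcal G_k$ and $\mathcal G_k'$. On

$$I_k=(O_k\cap\Gamma_k\cap J_k)\cup(O_k^c\cap\Gamma_k'\cap J_k'),$$

$2^k$ is an effective barrier for one of the two pairs.

If $E\in\mathcal F_n$ and $2^k\ge n$, then $E\in\mathcal G_k\cap\mathcal G_k'$. By (7), for large $k$,

$$P(E\cap I_k)\ge p\,P(E\cap\{Y_k\le D\})\ge p(P(E)-C/D),$$

with $C$ independent of $D$. By (Z), the probability that only finitely many $I_k$ occur is at most $C/D$. So almost surely, for some $D$, one of the pairs, say $z$, has infinitely many effective $D$-barriers. At each large one, (5) gives $\sigma_{\rho(2L)}(z)\le40b_l$. This proves (i).

Now assume Condition B, and let $L=2^k$ be a large effective barrier for $z$. Lemma 2.3 supplies a barrier $L'$, for the value of $D$ in that lemma, with $2L\le L'\le k^CL$. By (5) and Condition B,

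$$N_{\rho(L')}(i)>L/(20b_l)>KL'.$$

So the most used action at $i$ at stage $\rho(L')$ has count above $L'$. It differs from $a$, and it is optimal by Lemma 1.2. Thus $L'$ is effective too. Moreover,

$$\sigma_n(z)\le40k^Cb_l\qquad(\rho(2L)\le n\le\rho(2L')).$$

Iterating gives $\sigma_n(z)\to0$. If $b_n=O(n^{-\alpha})$, the same bound gives $\sigma_n(z)=O(N_n(z)^{-\alpha/6})$, which is the stated rate. The last assertion follows by applying (ii) to every two optimal actions at $i$. ∎

### Proof of Theorem 3.2

There is $\kappa>0$ such that $b_n\ge(\log n)^{-\kappa}$ on an infinite set $\mathcal N$. Along $\mathcal N$ we have $nb_n^N\to\infty$, so $\sum b_n^N=\infty$. We use Example 4.3, with $d$ chosen below.

*Step 1: the estimated values at $o$.*

Let $x^a_j(k)$ be the sum of the signs observed in branch $(a,j)$ after the first $k$ uses of $(o,a)$. Then $x^a$ is a simple random walk on $\mathbb Z^d$, determined by the stacks. Put

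$$G^a(k)=W_{o,a}(k)+\beta^2\sum_j\chi(x_j^a(k))=\Sigma^a(k)+c_3\|x^a(k)\|_1,\qquad c_3=\beta^2\tau/2.$$

Here $\Sigma^a$ is a centered walk with steps of modulus at most 2, and $G^1,G^2$ are independent.

Let $t$ be a late visit to $o$, and put $n_a=N_t(o,a)$ and $\omega=\hat w(o)$. Then $\hat w(s_{aj})=\beta\chi(e_t(s''_{aj})+\beta^2\omega)$. Since $\chi$ is increasing, 1-Lipschitz and positively homogeneous,

$$\hat Q(o,a)=G^a(n_a)/n_a+\lambda_a\omega\quad\text{for some }\lambda_a\in[0,\beta].$$

Suppose that, for some $u>0$,

$$G^1(n_1)/n_1\ge u,\qquad G^2(n_2)/n_2\le\tau u/2,\qquad\eta_t\le\tau^2u/5.\tag{8}$$

Then $\omega\ge u$ and $\hat Q(o,2)\le\omega-\tau u/2$. By (6), action 1 is greedy.

*Step 2: $G^1$ has long positive stretches.*

We omit the superscript. Take an integer $R\ge16^{\kappa+1}$, and put $k_l=R^l$ and $M_1=6+14/c_3$. Let $\zeta_l\in\{\pm1\}^d$ be a sign vector of $x(k_l)$. Call the block $[k_l,k_{l+1}]$ *good* if

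1. $|\Sigma(k)-\Sigma(k_l)|\le6\sqrt{k_{l+1}}$ throughout it;
2. $|\langle\zeta_l,x(k)-x(k_l)\rangle|\le6\sqrt{k_{l+1}}$ throughout it;
3. $\|x(k_{l+1})\|_1\ge M_1\sqrt{k_{l+2}}$.

Given the past, Kolmogorov's inequality bounds the failure probabilities of 1 and 2 by $1/9$ and $1/36$. For 3, use the central limit theorem, which holds uniformly over convex sets. Multiplying the maximal Gaussian density by the volume of an $\ell_1$-ball bounds the failure probability by

$$(d/2\pi)^{d/2}\,(2M_1\sqrt{2R})^d/d!+o(1)\qquad(l\to\infty),$$

uniformly in $x(k_l)$. Fix an even $d$ for which the first term is below $1/5$. Each late block is then good with conditional probability at least $1/2$.

For $n\in\mathcal N$, let $\nu$ be the least integer with $R^\nu\ge(\log n)^{\kappa+1}$. A run of $2\nu$ blocks is entirely good with conditional probability at least $4^{-\nu}\ge\frac14(\log n)^{-1/2}$. The interval $[n^{1/3},n^{1/2}]$ contains at least $c\log n/\log\log n$ disjoint runs. So almost surely it contains a good run for infinitely many $n\in\mathcal N$.

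Let such a run start at $k_{l_0}$ and end at $L$. For large $n$, the law of the iterated logarithm gives $|\Sigma(k_{l_0})|\le\sqrt{R^\nu k_{l_0}}$. On any block $[k_l,k_{l+1}]$ in the second half of the run, we therefore have

$$|\Sigma(k)|\le13\sqrt{k_{l+1}},\qquad\|x(k)\|_1\ge(M_1-6)\sqrt{k_{l+1}}.$$

Consequently,

$$G^1(k)\ge\sqrt k\qquad\text{for }L(\log n)^{-\kappa-1}\le k\le L.\tag{9}$$

*Step 3: neither share tends to zero.*

Fix an integer $\Lambda\ge1$. By (7), $\sup_{m\ge\Lambda L}G^2(m)/m\le\tau/(2\sqrt L)$ with probability at least $1-C/\sqrt\Lambda$. By independence and Fatou's lemma, with at least this probability the inequality holds for infinitely many of the $L$ in (9).

Suppose that it does, and that $\sigma_t(o,1)\to0$. For such a large $L$, consider the visits to $o$ numbered $2\Lambda L+1,\dots,3\Lambda L$. They occur at stages $t\le15\Lambda L\le n/2$. At each of them, $n_1\le L$ and $n_2\ge\Lambda L$. Lemma 1.2(iii) also gives

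$$n_1\ge c_0\Lambda Lb_n\ge L(\log n)^{-\kappa-1}.$$

By (9) and Lemma 2.1, (8) holds with $u=L^{-1/2}$ at all but $o(L)$ of these visits. Then (P1) and (L) give $\limsup\sigma_t(o,1)\ge c_0/6$, a contradiction.

Letting $\Lambda\to\infty$ gives $P(\sigma_t(o,1)\to0)=0$. The same argument applies to action 2. If the shares converged, one limit would be zero by Theorem 3.1(i). ∎

### Two estimates for random walks

**Lemma A.1.** *Let $W$ be a centered nondegenerate walk with bounded steps. Put $V(m)=x+W(m)+\lambda m$ and $\theta=\inf\{m\ge0:V(m)\le0\}$.*

*(i) If $x,\lambda\ge0$, then $E(\theta\wedge n)\le C(x+1)(\sqrt n+\lambda n)$.*

*(ii) For fixed $\mu>0$, if $\lambda=-\mu/\sqrt n$, $0<x\le\sqrt n$ and $n$ is large, then $P(\theta>n)\ge c_\mu x/\sqrt n$.*

*Proof.* (i) Harris's inequality [5] states that increasing functions of independent variables are positively correlated. Together with optional stopping, it gives

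$$c\sqrt m\,P(\theta>m)\le E[V(m)^+;\theta>m]\le x+C+\lambda E(\theta\wedge m).$$

Summing over $m<n$ yields $E(\theta\wedge n)\le C\sqrt n\{x+1+\lambda E(\theta\wedge n)\}$. This proves the claim when $C\lambda\sqrt n\le1/2$. The remaining cases follow because $E(\theta\wedge n)/n$ is nonincreasing and at most 1.

(ii) For a large constant $C$ and large $n$, $\exp(CV(m)/\sqrt n)$ is a submartingale. By optional stopping, for each fixed $C'>1$ the walk reaches $C'\sqrt n$ before $\theta$ with probability at least $cx/\sqrt n$. For $C'$ large, it then stays positive for $n$ steps with probability at least $1/2$. ∎

**Lemma A.2.** *Let $x<0$, $\lambda\ge0$ and $\ell\ge1$. Let $T$ be the least $m\ge\ell$ such that $V<0$ on $[m-\ell,m]$. Then $P(T>n)\le C\sqrt\ell\,(n^{-1/2}+\lambda)$.*

*Proof.* We may assume that $\ell\le n$ and $\lambda\sqrt\ell\le1$. A trial consists of waiting until $V\le-C'\sqrt\ell$, and then watching for $\ell$ steps or until $V\ge0$. For $C'$ large, Kolmogorov's inequality shows that the watched steps all stay negative with conditional probability at least $1/2$. Each trial starts below a fixed constant. Lemma A.1(i) therefore gives

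$$E(T\wedge n)\le2\{C\sqrt\ell(\sqrt n+\lambda n)+\ell\},$$

and Markov's inequality finishes the proof. ∎

### Proof of Theorem 3.3

Write $z=(i,a)$ and $z'=(i,a')$, and let $\mathcal O$ be the set of optimal pairs. The roles of $z$ and $z'$ may be exchanged throughout.

*Step 1: three facts valid almost surely at all large stages.*

Fix a state $j$. From any state, follow a shortest path to $j$ under one optimal policy. On reaching $i$, switch to a shortest path for the policy that is greedy there. This shows that, with conditional probability at least $(c_0q_*)^{2N}$, within $2N$ stages either $j$ is visited or a nonoptimal action is greedy. By (L) and Lemma 1.2, there is a constant $c_2>0$ with

$$N_n(z)+N_n(z')\ge c_2n,\qquad N_n(y)\ge c_2n\quad(y\in\mathcal O\setminus\{z,z'\}).\tag{10}$$

Eventually the maxima in (1) may be restricted to $\mathcal O$. With $m_n=\min_{y\in\mathcal O}N_n(y)$, the proof of (4) then gives $\eta_{n+1}\le\beta\eta_n+C/m_{n+1}$. Since $m_{n+1}/m_n\to1$, we get $\eta_n\le C/m_n$ for large $n$.

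By (3), the greedy policy is optimal for the discounted problem on $\mathcal O$ with transitions $\tilde q^n$ and with rewards within $\eta_n$ of $e_n$. Put $E_n=\max_{y\in\mathcal O\setminus\{z\}}|e_n(y)|$. At $i$, the value of the policy using $z'$ has modulus at most $(E_n+\eta_n)/\tau$. The value of the policy using $z$ is within the same amount of $\vartheta e_n(z)$, for some $\vartheta\ge1$.

Let $k=N_n(z)$ and $0<\gamma\le c_2$. If $N_n(z')\ge\gamma n$, then $m_n\ge\gamma k$. So there is a constant $C_\gamma$ such that

$$N_n(z')\ge\gamma n,\ \ |W_z(k)|>\frac{2kE_n}\tau+C_\gamma\quad\Longrightarrow\quad\big(a\text{ is greedy}\iff W_z(k)>0\big).\tag{11}$$

Finally, put $\ell_j=2j+\lceil2\sum_{n<2^{j+1}}b_n\rceil=o(2^j)$. For all large $j$:

**(12)** During any interval in $[1,2^{j+1})$ on which an action at $i$ is never greedy, that action is used fewer than $\ell_j$ times.

Indeed, by (P2) and (E), the failure probability is at most $e^{-2j}$ for each starting stage.

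*Step 2: proof of (i).*

By monotonicity, the hypothesis says that $\sum_j\sqrt{b_{2^j}}<\infty$. Since $\sum_{n<2^{j+1}}b_n\le1+\sum_{l\le j}2^lb_{2^l}$, it implies $\sum_j\sqrt{\ell_j/2^j}<\infty$. Put $\gamma=c_2/4$ and

$$\lambda_j=\frac2\tau\max_{y\ne z}\sup_{m\ge\gamma2^j}\frac{|W_y(m)|}m,\qquad V_j(k)=W_z(k)+\lambda_jk+C_{\gamma/2}.$$

The $\lambda_j$ are nonincreasing and independent of the stack of $z$. By (7), $E\lambda_j\le C2^{-j/2}$.

Fix $J$ and put $k_J=N_{2^J}(z)$. For $j\ge J$, let $k_{j+1}$ be the least $k\ge k_j+\ell_j$ with $V_j<0$ on $[k-\ell_j,k]$, or $\infty$ if there is none. Given $\mathcal F_{2^J}$ and the other stacks, the unread entries of the stack of $z$ are i.i.d. For $j>J$ with $k_j<\infty$, we have $V_j(k_j)\le V_{j-1}(k_j)<0$. Lemma A.2 therefore gives the summable bound

$$P(k_j<\infty,\ k_{j+1}-k_j>\epsilon2^j)\le C_\epsilon\sqrt{\ell_j/2^j}\qquad(j>J).\tag{13}$$

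Make this construction for both pairs, and now let $z$ denote a less used one at stage $2^J$. Suppose that $J$ is large enough for Step 1, and that $k_{j+1}-k_j\le\gamma2^j$ for all $j\ge J$. We claim that $N_{2^j}(z)\le k_j$ for all $j\ge J$.

If this holds at $j$, then

$$N_{2^j}(z)\le k_J+\gamma2^j\le N_{2^j}(z')+\gamma2^j,$$

so (10) gives $N_{2^j}(z')\ge\gamma2^j$. By (11), $z$ is not greedy at any $n\in[2^j,2^{j+1})$ with $V_j(N_n(z))<0$. By (12), its count cannot cross $[k_{j+1}-\ell_j,k_{j+1}]$ during these stages. The claim follows by induction.

By (13) and Borel–Cantelli, $k_j=o(2^j)$ almost surely on this event, so $\sigma_n(z)\to0$.

Let $I_J=\{k_{J+1}-k_J\le\gamma2^J\}$, and let $F$ be the event that neither share tends to zero. The preceding argument and (13) show that $P(F\cap I_J)\to0$.

The event $\{\lambda_J\le D2^{-J/2},\ W_z(k_J)\le D2^{J/2}\}$ has probability at least $1-C/D$, by (7) and Doob's inequality. On it, for large $J$, $I_J$ occurs provided that

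$$W_z(k_J+m)-W_z(k_J)\le-(3D+1)2^{J/2}\qquad(\gamma2^{J-1}\le m\le\gamma2^J).$$

By Donsker's theorem, this has conditional probability at least some $p(D)>0$. Now (Z) gives $P(F)\le C/D$ for every $D$, which proves (i).

*Step 3: proof of (ii).*

Fix $0<\gamma\le c_2$. It suffices to show that the event "$N_n(z')\ge\gamma n$ for all large $n$" is null.

Let $L=2^j$ and $r_j=\lceil c_0c_2\gamma Lb_{2L}/4\rceil$. On this event, for large $j$ and $\gamma L/2\le n\le L$, Lemma 1.2(iii) and (10) give $r_j\le N_n(z)\le L$. All other optimal pairs have counts at least $\gamma^2L/2$. Let $\Theta_j$ be the event that both

$$|W_y(m)|\le Dm/\sqrt L\qquad(y\ne z,\ m\ge\gamma^2L/2),$$
$$W_z(k)>2Dk/(\tau\sqrt L)+C_\gamma\qquad(r_j\le k\le L).$$

By (7), we can fix $D$ so that the first line has probability at least $1/2$. If $\Theta_j$ also occurs, then (11) and (12) give $N_L(z')\le\gamma L/2+1+\ell_j<\gamma L$, a contradiction. So it remains to show that almost surely infinitely many $\Theta_j$ occur.

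Put $p_j=\sqrt{r_j/2^j}$, and retain only the large $j$ with $2^{j/2}\le r_j\le2^{j-1}$. The sum of the retained $p_j$ still diverges. The central limit theorem at time $r_j$ and Lemma A.1(ii) give $P(\Theta_j)\ge cp_j$.

For the correlations, let $\Theta_j^+=\{W_z>0\text{ on }[r_j,2^j]\}\supset\Theta_j$. Lemma A.1(i) gives

$$P(W_z>0\text{ on }[m,n])\le C\sqrt{m/n}\qquad(1\le m\le n/2).$$

Let $j<j'$. If $r_{j'}\le2^j$, this yields $P(\Theta_j\cap\Theta_{j'})\le Cp_j2^{(j-j')/2}$. If $r_{j'}>2^j$, apply Lemma A.1(i) at time $r_{j'}$. Optional stopping gives $E[W_z(2^j);\Theta_j^+]\le C\sqrt{r_j}$, so

$$P(\Theta_j\cap\Theta_{j'})\le C2^{-j'/2}E[1+|W_z(r_{j'})|;\Theta_j^+]\le C2^{-j'/2}\big(\sqrt{r_j}+p_j\sqrt{r_{j'}}\big)\le Cp_jp_{j'}.$$

Since $\sum P(\Theta_j)=\infty$, the Kochen–Stone inequality [9] gives

$$P(\Theta_j\text{ i.o.})\ge\limsup_n\frac{(\sum_{j\le n}P(\Theta_j))^2}{\sum_{j,j'\le n}P(\Theta_j\cap\Theta_{j'})}>0.$$

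The retained $r_j$ tend to infinity, so this event is invariant under finite permutations of the i.i.d. vectors $(\xi_{y,m})_y$. By the Hewitt–Savage law it has probability one.

*Step 4: proof of (iii).*

If $\tilde\pi_n(a|i)$ converged, the share would have the same limit by (L). This settles the divergent case.

In the convergent case, suppose that $\sigma_n(z)\to0$, so that $k=N_n(z)=o(n)$. By (10) and the law of the iterated logarithm,

$$kE_n=O\big(k\sqrt{\log\log n/n}\big)=o\big(\sqrt{k\log\log k}\big).$$

The same law gives $W_z(k)\ge c\sqrt{k\log\log k}$ for infinitely many $k$. By (11), $a$ is greedy infinitely often. Hence $\limsup\tilde\pi_n(a|i)\ge c_0$, whereas a limit would have to be zero. ∎

## References

[1] K. L. Chung and P. Erdős. On the application of the Borel–Cantelli lemma. *Trans. Amer. Math. Soc.*, 72:179–186, 1952.

[2] J. Denrell and J. G. March. Adaptation as information restriction: the hot stove effect. *Organization Science*, 12:523–538, 2001.

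[3] R. Durrett. *Probability: Theory and Examples.* Fifth edition. Cambridge University Press, 2019.

[4] Q. Han. Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[6] A. Haupt and A. Narayanan. Risk preferences of learning algorithms. arXiv:2205.04619, 2022.

[7] T. Iki, M. Horiguchi, M. Yasuda and M. Kurano. A learning algorithm for communicating Markov decision processes with unknown transition matrices. *RIMS Kôkyûroku*, 1477:127–135, 2006.

[8] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021. arXiv:2106.02126.

[9] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois J. Math.*, 8:248–251, 1964.

[10] M. Kurano. Learning algorithms for Markov decision processes. *J. Appl. Probab.*, 24:270–276, 1987.

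[11] D. Lamberton, G. Pagès and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.*, 14:1424–1454, 2004.
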